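\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta,positioning}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
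\newcommand{\bO}{\mathbf{O}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\An}{\mathit{An}}
\newcommand{\Proc}[1]{\textup{\textsc{#1}}}
\newcommand{\Fail}{\Proc{fail}}

\tikzset{
  vtx/.style={circle,draw,inner sep=1.2pt,minimum size=5.5mm,font=\footnotesize},
  dir/.style={-{Stealth[length=2mm]},thin},
  bid/.style={{Stealth[length=2mm]}-{Stealth[length=2mm]},dashed,thin,gray}
}

\title{A sound and complete criterion for the variables\\ over which an identification formula must sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

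\begin{abstract}
\noindent A causal effect usually has many identification formulas, which sum over different
variables. Simplification procedures remove summations from one of them, the output of the ID
algorithm, and leave open whether another formula could do with fewer. For every graph with latent
variables and every interventional query, we determine all the sets $\bS$ such that some formula sums
only over variables of $\bS$. The formula may nest its summations in any way and apply arbitrary
functions. It exists if and only if the effect remains identifiable when each variable outside $\bS$ is
recorded only as the indicator of one value, and if and only if an explicit graphical criterion holds.
The criterion is decided in time $|\bS|!$ times a polynomial. Unlike identifiability it is
NP-complete, and on graphs with $n$ vertices the least number of summed variables is NP-hard to
approximate within $n^{1-\varepsilon}$. As consequences, we prove the completeness of joins and
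insertions for single eliminations, conjectured in \cite{lhi}, and show that Verma constraints can
nevertheless remove summations that conditional independences cannot.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal identification asks for a formula that computes an interventional distribution
$P(\by\mid\hat\bx)$ from the observational distribution $P(\bv)$, given a diagram $G$ with directed
edges for causal influence and bidirected edges for latent confounding \cite{pearl1995}. The existence
of a formula is decided in polynomial time by the ID algorithm, which builds on the factorisation of
Tian and Pearl \cite{tianpearl2003} and is complete \cite{shpitserpearl2006,huangvaltorta2008}.

The formulas for one effect can differ greatly in their summations. A variable that is not summed
enters a formula at a few values at most, whereas a summed variable must be recorded in full, and the
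probabilities under the sum must be estimated at each of its values. Consider the graph with the edges
$X\to M\to Y$ and $X\leftarrow Z_i\to Y$, for $i=1,\dots,r$. ID returns
\begin{equation}\label{eq:id}
  P(y\mid\hat x)=\sum_{m,\bz}P(m\mid x)\,P(y\mid m,\bz)\prod_iP(z_i).
\end{equation}
The summation over $M$ can be carried out, which leaves the back-door formula and its $r$ summed
variables. The front-door formula
\begin{equation}\label{eq:fd}
  P(y\mid\hat x)=\sum_mP(m\mid x)\sum_{x'}P(x')\,P(y\mid x',m)
\end{equation}
has only two. It cannot be reached by removing summations from \eqref{eq:id}, where $X$ is not summed
at all. To learn which summations an effect needs, one must therefore consider all its formulas.

Earlier work treats particular formulas. Tikka and Karvanen \cite{tk2017} eliminate summations from
the output of ID by joining factors and inserting missing ones, and in \cite{tk2018} they give
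sufficient conditions for pruning variables from the graph. Lodato, Hiranandani and Iyer \cite{lhi}
(LHI) give a polynomial procedure that performs every single elimination that joins and insertions
can perform. They conjecture that no other use of conditional independences does more, and leave open
the role of the Verma constraint \cite{vermapearl1990}. In \cite{lhi2} they locate the steps of ID at
which outer and inner summations arise. Smallest sets can be computed within the class of adjustment
formulas \cite{zander2019}, the variables that matter for efficient estimation are known for graphs
without latent variables \cite{guo2023}, and the verification of a given formula is studied in
\cite{freni2026}. None of these results bounds the summations of an arbitrary formula from below.

We call a set $\bS$ \emph{sufficient} when some identification formula has all its summations, inner
and outer, over variables of $\bS$. Our main result, Theorem~\ref{thm:main}, characterises the
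sufficient sets. Identification removes vertices in two ways, by marginalising them and by dividing by
their factors. Roughly, a marginalisation needs a summation sign exactly when a child of the vertex has
been removed by division. When this cannot be avoided for the variables outside $\bS$, we construct two
positive models with different effects that agree on every probability that a formula could read. The
case $\bS=\bV$ is the completeness of ID.

Section~\ref{sec:setting} states the criterion. Section~\ref{sec:formula} builds a formula when it
holds, and Section~\ref{sec:pert} builds the two models when it fails. Section~\ref{sec:algo} gives a
procedure that decides it. Section~\ref{sec:sc} completes the proof and states the consequences for
complexity and for the questions of LHI, whose proofs are in the appendices.

\section{Setting, sufficient sets and clearings}
\label{sec:setting}

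This section defines the formulas that we allow and the graphical objects that describe them.

The graph $G$ has a set $\bV$ of $n$ vertices and no directed cycle. We fix a topological order, and
write $\bT_{\le v}$ and $\bT_{<v}$ for the corresponding parts of a set $\bT$. The set $\An(\bT)$
consists of $\bT$ and its ancestors in $G$. The \emph{c-components} of $\bT$ are the components of the
induced subgraph $G[\bT]$ under bidirected edges.

A \emph{model} gives each vertex a finite set of values, each bidirected edge an independent finite
latent variable, and each vertex $v$ a kernel $p_v$, its distribution given its parents and the latent
variables at $v$. We require $P(\bv)>0$. Let $Q[\bT]$ be the expectation of $\prod_{v\in\bT}p_v$ over
the latent variables, so that $Q[\bV]=P$. Three rules of \cite{tianpearl2003} follow at once.
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
  \item If $w\in\bT$ has no child in $\bT$, then $\sum_wQ[\bT]=Q[\bT\setminus\{w\}]$.
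  \item If no bidirected edge joins $\bC\subseteq\bT$ to $\bT\setminus\bC$, then
    $Q[\bT]=Q[\bC]\,Q[\bT\setminus\bC]$.
  \item $Q[\bT]$ is positive and depends only on $\bT$ and its parents.
\end{enumerate}
By (Q1), $Q[\bT]$ is the marginal of $P$ on $\bT$ when $\bT=\An(\bT)$. A \emph{query} consists of
disjoint sets $\bX$ and $\bY\ne\emptyset$. With $\bD$ the set of $\bY$ and its ancestors in
$G[\bV\setminus\bX]$, its value is
\begin{equation}\label{eq:query}
  P(\by\mid\hat\bx)=\sum_{\bV\setminus(\bX\cup\bY)}Q[\bV\setminus\bX]=\sum_{\bD\setminus\bY}Q[\bD].
\end{equation}

\begin{definition}\label{def:formula}
Each variable $V$ has symbols $v,v',\dots$ for its values. The \emph{formulas} are generated by three
rules.
\begin{enumerate}[label=(\alph*),nosep]
  \item A marginal probability $P(a,b,\dots)$, with symbols of distinct variables, is a formula.
  \item If $F_1,\dots,F_r$ are formulas and $f$ is any partial real function, $f(F_1,\dots,F_r)$ is a
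    formula.
  \item If $F$ is a formula and $v$ is a symbol of $V$, then $\sum_vF$ is a formula, and $V$ is
    \emph{summed} in it.
\end{enumerate}
An \emph{$\bS$-formula} sums only variables of $\bS$, at any depth. A formula \emph{identifies} the
query if it equals $P(\by\mid\hat\bx)$ in every model and for all values of $\bx$, $\by$ and its other
free symbols. The set $\bS$ is \emph{sufficient} if some $\bS$-formula identifies the query.
\end{definition}

Marginal and conditional probabilities thus cost no summation, as in \cite{tk2017,lhi}. Free symbols
other than $\bx$ and $\by$ are allowed, because ID itself produces them. Nothing is assumed about how a
formula was derived.

From now on $\bS$ is fixed and $\bN:=\bV\setminus\bS$. Given a \emph{reference value} $v^0$ for each
variable, the \emph{slices} of $P$ are the functions
\begin{equation}\label{eq:slice}
  \bs\longmapsto P\bigl(\bs,\bv^0_{\bN\setminus\bL}\bigr),\qquad\bL\subseteq\bN,
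\end{equation}
in which the variables of $\bL$ are marginalised. By inclusion and exclusion, the slices carry the same
information as the joint distribution of $\bS$ and the indicators of $V=v^0$, $V\in\bN$. They describe
data in which every variable outside $\bS$ has been dichotomised.

\begin{definition}\label{def:block}
For $\bW\subseteq\bV$, a \emph{$\bW$-link} is a bidirected edge or a directed edge with its tail in
$\bW$. The \emph{$\bW$-components} of $\bT$ are the components of $G[\bT]$ under $\bW$-links, directions
being ignored, and $\bT$ is \emph{$\bW$-connected} if it has only one. The \emph{blocks} of the query
are the $\bH$-components of $\bD$, where
\[
  \bH:=\bD\setminus(\bY\cup\bS).
\]
\end{definition}

The set $\bH$ contains the variables that \eqref{eq:query} sums and an $\bS$-formula may not. Each of
them has a child in $\bD$, and all its children in $\bD$ lie in its own block. Hence, by (Q2) and (Q3),
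\begin{equation}\label{eq:blocks}
  P(\by\mid\hat\bx)=\sum_{(\bD\cap\bS)\setminus\bY}\ \prod_{\text{blocks }\bB}\ \sum_{\bB\cap\bH}Q[\bB].
\end{equation}
This is the c-component factorisation of the graph in which $\bH$ is latent. Factorisations of such
latent projections are also used in \cite{tk2018,leebareinboim2020}.

\begin{definition}\label{def:clearing}
A \emph{clearing} of a block $\bB$ reduces a current set $\bT$ from $\An(\bB)$ to $\bB$ by steps of two
kinds:
\begin{itemize}[nosep]
  \item \emph{marginalise} a vertex of $\bT\setminus\bB$ that has no child in $\bT$;
  \item \emph{divide} a c-component of $\bT$ that is disjoint from $\bB$.
\end{itemize}
Each step removes its vertices from $\bT$, and they are then called \emph{marginalised} or
\emph{divided}. An \emph{$\bS$-clearing} is a clearing in which no marginalised vertex outside $\bS$,
and no vertex of $\bB\cap\bH$, has a divided child.
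\end{definition}

The two steps are those of Tian and Pearl \cite{tianpearl2003}, taken one at a time, much as in the
fixing sequences of \cite{richardson2023}. The new element is the condition on divided children.

\begin{theorem}[The sufficient sets]\label{thm:main}
For every graph, query and set $\bS\subseteq\bV$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
  \item The set $\bS$ is sufficient.
  \item For all reference values, two models with the same sets of values and the same slices have the
    same $P(\by^0\mid\hat\bx^0)$.
  \item Every block has an $\bS$-clearing.
\end{enumerate}
In that case the query is identified by an $\bS$-formula that uses only products, ratios and
summations. The same equivalences hold if only models faithful to $G$ are considered.
\end{theorem}

\section{The formula of a clearing}
\label{sec:formula}

To turn a clearing into an $\bS$-formula, each summation over a variable of $\bN$ has to be moved
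inwards until it is absorbed by a marginal of $P$. The condition on divided children allows it to pass
every denominator on the way. At a given stage of a clearing, call a vertex of $\bT$ \emph{open} if it
lies in $\bS$ or none of its children has yet been divided.

\begin{lemma}\label{lem:formula}
Let $\bT$ be the current set at any stage of an $\bS$-clearing. For every initial segment $\bI$ of the
topological order and every set $\bL\subseteq\bT\cap\bI$ of open vertices, $\sum_{\bL}Q[\bT\cap\bI]$ is
given by an $\bS$-formula that uses only products, ratios and summations.
\end{lemma}

\begin{proof}
We use induction on the number of steps. At the start $\bT\cap\bI$ contains its ancestors, so that the
sum is a marginal of $P$.

Suppose that the next step marginalises $w$, which is open by Definition~\ref{def:clearing}. If
$w\notin\bI$, nothing changes. Otherwise (Q1) shows that the new sum is
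$\sum_{\bL\cup\{w\}}Q[\bT\cap\bI]$, to which the induction hypothesis applies.

Suppose that the next step divides $\bC$. For $v\in\bC$, rule (Q2) gives
$Q[\bT_{\le v}]/Q[\bT_{<v}]=Q[\bC_{\le v}]/Q[\bC_{<v}]$, so that
\[
  Q[\bC\cap\bI]=\prod_{v\in\bC\cap\bI}\frac{Q[\bT_{\le v}]}{Q[\bT_{<v}]}
\]
has an $\bS$-formula by induction. Let $\bL$ be open after the step. Then no vertex of
$\bL\setminus\bS$ lies in $\bC$ or is a parent of $\bC$, and (Q2) and (Q3) give
\[
  \sum_{\bL}Q[(\bT\setminus\bC)\cap\bI]
  =\sum_{\bL\cap\bS}\frac{\sum_{\bL\setminus\bS}Q[\bT\cap\bI]}{Q[\bC\cap\bI]}.
\]
The vertices of $\bL$ were also open before the step, so the numerator has an $\bS$-formula by
induction.
\end{proof}

\begin{proposition}\label{prop:sound}
If every block has an $\bS$-clearing, the query is identified by an $\bS$-formula that uses only
products, ratios and summations.
\end{proposition}

\begin{proof}
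Apply the lemma at the end of each clearing, with $\bI=\bV$ and $\bL=\bB\cap\bH$, and substitute in
\eqref{eq:blocks}.
\end{proof}

\begin{example}[two minimal sufficient sets]\label{ex:doors}
In the graph of Section~\ref{sec:intro}, take $\bS=\{X,M\}$. The blocks are $\{M\}$ and
$\bZ\cup\{Y\}$. The first is cleared by divisions alone. The second is cleared by dividing $M$ and then
marginalising $X$, and the result is \eqref{eq:fd} once idle conditions are dropped. For $\bS=\bZ$, the
blocks $\{Z_i\}$ and $\{M,Y\}$ are cleared by divisions alone.

By Theorem~\ref{thm:main}, every sufficient set contains one of these two. Indeed, if some
$Z_i\notin\bS$, then $Z_i$ lies in the block of $Y$, so its child $X$ must be marginalised. This
requires $M$ to be removed first, so $M$ is outside the block and $M\in\bS$. As a parent of $Y$, the
vertex $M$ is divided, and so $X\in\bS$. In particular, removing summations from \eqref{eq:id} always
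leaves at least $r$ summed variables, although two suffice.
\end{example}

\begin{example}[a marginalisation without a summation]\label{ex:napkin}
Consider $P(y\mid\hat x)$ in the graph below.
\begin{center}
\begin{tikzpicture}[node distance=12mm]
\node[vtx] (A) {$A$};
\node[vtx,right=of A] (W) {$W$};
\node[vtx,right=of W] (R) {$R$};
\node[vtx,right=of R] (X) {$X$};
\node[vtx,right=of X] (Y) {$Y$};
\draw[dir] (A)--(W); \draw[dir] (W)--(R); \draw[dir] (R)--(X); \draw[dir] (X)--(Y);
\draw[bid] (W) to[bend left=28] (X);
\draw[bid] (W) to[bend left=38] (Y);
\draw[bid] (A) to[bend right=20] (Y);
\end{tikzpicture}
\end{center}
The only block, $\{Y\}$, is cleared by dividing $R$, marginalising $W$, marginalising $A$ and dividing
$X$. The vertex $W$ has a divided child and $A$ has none, so $\{W\}$ is sufficient. The summation over
$A$ is absorbed by the marginals, and we obtain
\[
  P(y\mid\hat x)=\frac{\sum_wP(w)\,P(x,y\mid w,r)}{\sum_wP(w)\,P(x\mid w,r)}.
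\]
\end{example}

\section{Perturbations that no slice detects}
\label{sec:pert}

Throughout this section, $\bB$ is a block without an $\bS$-clearing, $\bO:=\bB\setminus\bH$, and $z$ is
a fixed vertex of $\bB$. We construct two models that differ only in the kernel of $z$.

The difficulty is that a formula may combine all the $2^{|\bN|}$ slices, and the reason why the effect
cannot be computed changes from one slice to another. We therefore treat each slice with its own model,
and then take a product. The construction borrows the parity functions of \cite{shpitserpearl2006}, the
linear perturbations of positive models of \cite{huangvaltorta2008,kivva2022}, and the use of separate
coordinates for separate obstructions of \cite{lee2019}. A single slice resembles a sample subject to
selection, for which completeness is proved in \cite{correa2019}.

\begin{lemma}[The obstruction for one slice]\label{lem:obstruction}
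Let $\bB\cap\bH\subseteq\bL\subseteq\bN$. There is an $(\bL\setminus\bO)$-connected set
$\bT\supsetneq\bB$ such that every vertex of $(\bT\setminus\bB)\cap(\bS\cup\bL)$ has a child in $\bT$.
\end{lemma}

\begin{proof}
The block $\bB$ is $(\bL\setminus\bO)$-connected, because $\bB\cap\bH\subseteq\bL\setminus\bO$. Start
from $\bT=\An(\bB)$ and apply the following operations for as long as possible: marginalise a vertex of
$(\bT\setminus\bB)\cap(\bS\cup\bL)$ with no child in $\bT$, or divide all the c-components in an
$(\bL\setminus\bO)$-component of $\bT$ other than that of $\bB$. The final set has the stated
properties, provided that it is not $\bB$.

Suppose that it is $\bB$, so that the operations form a clearing. Let $w$ be a marginalised vertex
outside $\bS$, or a vertex of $\bB\cap\bH$. In either case $w\in\bL\setminus\bO$, and $w$ is still
present whenever one of its children is removed. If a child had been divided, $w$ would have been in
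the same $(\bL\setminus\bO)$-component, and would have been divided too. The clearing is therefore an
$\bS$-clearing, against the choice of $\bB$.
\end{proof}

In a model with strictly positive kernels, a \emph{perturbation} is a function $\delta$ of the same
arguments as $p_z$ whose sum over the values of $z$ is zero. For small $t$, the function $p_z+t\delta$
is again a positive kernel. Since $z\notin\bX$, this replacement changes each probability, observational
or under $\hat\bx$, by $t$ times the quantity $\delta P$ obtained by writing $\delta$ in place of $p_z$.

\begin{lemma}[A perturbation for one slice]\label{lem:one}
For every $\bL\subseteq\bN$ there are a model with strictly positive kernels, reference values and a
perturbation $\delta$ such that
\[
  \delta P\bigl(\bs,\bv^0_{\bN\setminus\bL}\bigr)=0\quad\text{for all }\bs,
  \qquad\text{and}\qquad\delta P(\by^0\mid\hat\bx^0)>0.
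\]
\end{lemma}

\begin{proof}
There are two cases. In case~I, $\bB\cap\bH\subseteq\bL$; we take $\bT$ from
Lemma~\ref{lem:obstruction} and put $\bW:=(\bT\cap\bL)\setminus\bO$. In case~II,
$\bB\cap\bH\not\subseteq\bL$; we put $\bT:=\bB$ and $\bW:=\bB\cap\bH$. In both cases $\bW\subseteq\bN$
and $\bW\cap\bB=\bB\cap\bH$, and $\bT$ is the disjoint union of $\bW$, $\bO$ and
\[
  \bA:=(\bT\setminus\bB)\cap\bS,\qquad\bR:=(\bT\setminus\bB)\cap(\bN\setminus\bL).
\]
Write $\bT_0:=\bB$ and $\bT_1:=\bT$. Each $\bT_k$ is $\bW$-connected, and each vertex of
$\bW\cap\bT_k$ has a child in $\bT_k$. For each $a\in\bA$ choose a child $c(a)\in\bT$. For each
$a\in\bD\setminus\bY$ choose a child $f(a)\in\bD$; the edges $a\to f(a)$ partition $\bD$ into trees, one
for each vertex of $\bY$.

\emph{The values.} Each variable, observed or latent, is a vector, possibly empty, of the following
coordinates.
\begin{itemize}[nosep]
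  \item For $k=0,1$ and each $\bW$-link $e$ of $G[\bT_k]$ there is a coordinate
    $u_{k,e}\in\{-1,0,1\}$. It belongs to the latent variable of $e$ if $e$ is bidirected, and to the
    tail of $e$ otherwise.
  \item Each $v\in\bT\setminus\bW$ has a sign $\sigma_v\in\{-1,1\}$.
  \item Each $v\in\bD$ has a sign $\tau_v\in\{-1,1\}$.
\end{itemize}
The reference value is $0$ for each $u_{k,e}$ and $1$ for each sign. We set $\sigma_v:=1$ for
$v\in\bW$, and write $\sigma_{\bC}:=\prod_{v\in\bC}\sigma_v$.

\emph{The kernels.} The latent variables are uniform. For $v\in\bT_0$ and $v\in\bT_1$ respectively, let
\[
  \chi^0_v:=\sigma_v\prod_{e\ni v}u_{0,e},\qquad
  \chi^1_v:=\sigma_v\prod_{e\ni v}u_{1,e}\prod_{a:\,c(a)=v}\sigma_a,
\]
where $e$ runs over the $\bW$-links of $G[\bT_k]$ at $v$, and let $\chi^k_v:=0$ for $v\notin\bT_k$.
Each $\chi^k_v$ averages to zero over the coordinates of $v$, because for $v\in\bT_k$ it contains one of
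them to the first power: $\sigma_v$ if $v\notin\bW$, and the coordinate of an outgoing link if
$v\in\bW$. For $v\in\bD$, let $\theta_v$ be the product of the $\tau_a$ with $f(a)=v$, multiplied by
$\sigma_v$ if $v\in\bO$, and let $\kappa_v:=\frac12(1+\frac12\tau_v\theta_v)$. Let $\kappa_v:=1$ for
$v\notin\bD$. We define
\[
  p_v:=\mu_v\bigl(1+\tfrac13\chi^0_v+\tfrac13\chi^1_v\bigr)\kappa_v,\qquad
  \delta:=\mu_z\bigl(\chi^0_z-\lambda\chi^1_z\bigr)\kappa_z,
\]
where $1/\mu_v$ is the number of joint values of the coordinates of $v$ other than $\tau_v$, and
$\lambda$ is chosen below. These functions involve only the vertex, its parents and its latent
variables. Summing first over $\tau_v$ shows that $p_v$ is a strictly positive kernel and that $\delta$
is a perturbation.

\emph{The expansion.} Both quantities in the statement are obtained, up to a positive constant, from
\begin{equation}\label{eq:product}
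  \bigl(\chi^0_z-\lambda\chi^1_z\bigr)\prod_{v\ne z}\bigl(1+\tfrac13\chi^0_v+\tfrac13\chi^1_v\bigr)
  \prod_{v\in\bD}\kappa_v
\end{equation}
by fixing some coordinates and averaging over the others. For the second quantity the factors with
$v\in\bX$ are omitted. In both, each $u_{k,e}$ is either averaged or fixed at $0$, since it does not
belong to a vertex of $\bS$. As the $\kappa_v$ do not contain it, a monomial in which it has degree one
contributes nothing.

Expand the factors that contain the $\chi^k_v$. In a given monomial, let $\bJ_k\subseteq\bT_k$ be the
set of vertices that contribute $\chi^k_v$. The degree of $u_{k,e}$ is the number of endpoints of $e$ in
$\bJ_k$. Since $\bT_k$ is $\bW$-connected, only monomials with each $\bJ_k$ equal to $\emptyset$ or
$\bT_k$ can contribute. The vertex $z$ lies in both $\bT_0$ and $\bT_1$, and in exactly one of $\bJ_0$
and $\bJ_1$, so two monomials remain. We may thus replace \eqref{eq:product} by
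\begin{equation}\label{eq:two}
  \Bigl(3^{1-|\bB|}\,U_0-\lambda\,3^{1-|\bT|}\,U_1\,\sigma_{\bR}\Bigr)\,
  \sigma_{\bO}\prod_{v\in\bD}\kappa_v,\qquad U_k:=\prod_eu_{k,e}^2.
\end{equation}
The signs of $\bA$ have disappeared, because $\sigma_a$ occurs in both $\chi^1_a$ and $\chi^1_{c(a)}$.
Under $\hat\bx^0$ the second monomial is absent if $\bT$ meets $\bX$. Let $\bar U_k>0$ be the average of
$U_k$ over all its coordinates. We take $\lambda:=3^{|\bT|-|\bB|}\bar U_0/\bar U_1$ in case~I, and
$\lambda:=0$ in case~II.

\emph{The slice.} In case~I we have $\bW\subseteq\bL$, so every $u_{k,e}$ is averaged. We also have
$\bR\subseteq\bN\setminus\bL$, so $\sigma_{\bR}=1$. The bracket in \eqref{eq:two} then averages to zero
for all values of the remaining coordinates. In case~II some vertex of $\bB\cap\bH$ is fixed at its
reference value. One of its coordinates occurs in $U_0$, so $U_0=0$ and the bracket vanishes.

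\emph{The effect.} Now the coordinates of $\bX\cup\bY$ are fixed at their reference values, and all the
others are averaged. For $y\in\bY$, let $n_y$ be the size of its tree and $\bO_y$ the part of $\bO$ in
that tree. For fixed signs $\sigma$, the kernels $\kappa_v$ make disjoint subtrees independent, and
induction along a tree shows that $\tau_y$ has mean $2^{-n_y}\sigma_{\bO_y}$. Summing
$\sigma_{\bO}\prod_v\kappa_v$ over the signs $\tau_v$, $v\notin\bY$, therefore gives
\[
  \sigma_{\bO}\prod_{y\in\bY}\tfrac12\bigl(1+2^{-n_y}\sigma_{\bO_y}\bigr)
  =\prod_{y\in\bY}\tfrac12\bigl(\sigma_{\bO_y}+2^{-n_y}\bigr).
\]
This has a positive average, because the sets $\bO_y$ are disjoint and each $\sigma_{\bO_y}$ averages to
$0$ or $1$. All the coordinates of $U_0$ are averaged, since $\bH$ is disjoint from $\bX\cup\bY$. The
first monomial of \eqref{eq:two} thus makes a positive contribution.

It remains to show that the second monomial contributes nothing in case~I. It is absent if $\bT$ meets
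$\bX$, so assume that it does not. If $\bW$ meets $\bY$, then $U_1=0$. If $\bR\not\subseteq\bY$, then
$\sigma_{\bR}$ averages to zero. Suppose finally that $\bW\cap\bY=\emptyset$ and $\bR\subseteq\bY$.
Every vertex of $\bT$ has a directed path in $\bT$ to $\bB\cup\bR\subseteq\bD$, and $\bT$ avoids $\bX$,
so $\bT\subseteq\bD$. Then $\bW\subseteq\bH$, and $\bT$ is an $\bH$-connected subset of $\bD$ that
strictly contains $\bB$. This is impossible, because $\bB$ is a block.
\end{proof}

All these perturbations act at the same vertex, so they can be multiplied together.

\begin{proposition}\label{prop:complete}
If some block has no $\bS$-clearing, there are two models faithful to $G$, with the same sets of
values, and reference values at which they have the same slices and different values of
$P(\by^0\mid\hat\bx^0)$.
\end{proposition}

\begin{proof}
For each $\bL\subseteq\bN$ take the model, reference values and perturbation $\delta_{\bL}$ of
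Lemma~\ref{lem:one}. Take also a faithful model with strictly positive kernels $p^*_v$, which exists
because almost all discrete parameters of a directed acyclic graph are faithful \cite{meek1995}, and
give it arbitrary reference values. In the product of all these models, each observed or latent variable
is the tuple of its versions, each kernel is the product of its versions, and the reference values are
the tuples of reference values. The function
\[
  \delta:=p^*_z\prod_{\bL\subseteq\bN}\delta_{\bL}
\]
is a perturbation of the product model. Our two models are the product and the model with
$p_z+t\delta$ in place of $p_z$, for a small $t>0$.

For any assignment of values to some of the variables, $\delta P$ is the product of the corresponding
quantities $\delta_{\bL}P$ and of a positive probability from the faithful model. For the slice indexed
by $\bL$, the factor $\delta_{\bL}P$ is zero. For the effect, every factor is positive. Finally, each of
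the two distributions is the product of the faithful one with an independent distribution. A
conditional independence in either of them therefore holds in the faithful one, and is a d-separation.
\end{proof}

Allowing a formula several distinct reference values of each variable would not help. If we add a factor
in which the variables are independent and uniform on $\{1,\dots,r\}$, the two models agree on every
probability in which each variable of $\bN$ is marginalised or takes one of the values
$(v^0,1),\dots,(v^0,r)$.

\begin{example}[the inner summation of the front-door formula]\label{ex:front}
Take $X\to M\to Y$ with $X\leftrightarrow Y$, and $\bS=\{M\}$. A clearing of $\{Y\}$ must divide $M$ and
then marginalise $X$, so there is no $\bS$-clearing. For the slices with $X\notin\bL$ the obstruction is
$\bT=\{X,Y\}$, with $\bR=\{X\}$. The bracket in \eqref{eq:two} averages to a multiple of $1-\sigma_X$,
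so the perturbation is visible only away from the reference value of $X$. For the slices with
$X\in\bL$ the obstruction is $\bT=\{X,M,Y\}$, with $\bW=\{X\}$, and the two monomials cancel when $X$ is
marginalised. In both cases the intervention on $X$ removes the second monomial and leaves the first.
\end{example}

\section{The procedure}
\label{sec:algo}

This section shows how to find an $\bS$-clearing. A division can make one marginalisation possible and
forbid another, so the order of the steps matters. It is enough, however, to choose the order in which
the vertices of $\bS$ are marginalised. Algorithm~\ref{alg:clear} then divides only when it must, and
marginalises the other vertices as soon as it may. The set $\bK$ holds the divided vertices, and each
step updates $\bT$ and $\bK$.

\begin{algorithm}[htbp]
\caption{Search for an $\bS$-clearing of $\bB$ that marginalises $s_1,\dots,s_r\in\bS$ in this order.}
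\label{alg:clear}
\begin{algorithmic}[1]
\Function{Clear}{$\bB,\bS,\bH,(s_1,\dots,s_r),G$}
  \State $\bT\gets\An(\bB)$;\ \ $\bK\gets\emptyset$
  \For{$i=1,\dots,r$}
    \State $\bC\gets$ the union of the c-components of $\bT$ that contain a child of $s_i$
    \If{$\bC\cap\bB\ne\emptyset$ \textbf{or} $s_i\notin\bT\setminus(\bB\cup\bC)$} \Return $\Fail$
    \EndIf
    \State divide the c-components of $\bC$, then marginalise $s_i$
    \While{some $w\in\bT\setminus(\bB\cup\bS)$ has no child in $\bT\cup\bK$}
      \State marginalise $w$
    \EndWhile
  \EndFor
  \If{a bidirected edge joins $\bB$ to $\bT\setminus\bB$} \Return $\Fail$ \EndIf
  \State divide the c-components of $\bT\setminus\bB$
  \If{a vertex of $\bB\cap\bH$ has a child in $\bK$} \Return $\Fail$ \EndIf
  \State \Return the steps performed
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
A block has an $\bS$-clearing if and only if \Proc{Clear} succeeds for some sequence, possibly empty, of
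distinct vertices of $\bS$.
\end{proposition}

\begin{proof}
The tests ensure that a successful call returns an $\bS$-clearing. Conversely, take an $\bS$-clearing,
and let $s_1,\dots,s_r$ be the vertices of $\bS$ that it marginalises, in order. Let $\bT^*_i$,
$\bK^*_i$ and $\bM^*_i$ be its current, divided and marginalised sets just before it marginalises
$s_i$, or at its end if $i=r+1$. Let $\bT_i$, $\bK_i$ and $\bM_i$ be those of \Proc{Clear} after $i-1$
passes of its main loop. We show by induction that these passes do not fail and that
\[
  \bK_i\subseteq\bK^*_i,\qquad\bM^*_i\subseteq\bM_i.
\]
Every vertex of $\An(\bB)\setminus\bB$ has a child in $\An(\bB)$, so the first marginalised vertex has a
divided child and lies in $\bS$. Hence $\bM^*_1=\emptyset$, which gives the case $i=1$.

Assume the inclusions for some $i\le r$. Then $\bT_i\subseteq\bT^*_i\cup\bK^*_i$, and no bidirected edge
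joins $\bT^*_i$ to $\bK^*_i$, because divisions remove whole c-components. The children of $s_i$ in
$\bT_i$ lie in $\bK^*_i$, so $\bC\subseteq\bK^*_i$. The set $\bK^*_i$ contains neither $s_i$ nor a
vertex of $\bB$, and \Proc{Clear} has not yet marginalised $s_i$. The pass therefore succeeds, and
$\bK_{i+1}\subseteq\bK^*_i\subseteq\bK^*_{i+1}$.

If $\bM^*_{i+1}\not\subseteq\bM_{i+1}$, let $w$ be the vertex of the difference that the given clearing
marginalises first. Then $w\notin\bS$ and $w\notin\bK_{i+1}$, so $w\in\bT_{i+1}$. The given clearing
marginalises all the children of $w$ in $\An(\bB)$ before $w$, so they lie in $\bM_{i+1}$. The inner
loop would then have marginalised $w$, a contradiction.

At the end, $\bK_{r+1}$ and $\bT_{r+1}\setminus\bB$ lie in $\bK^*_{r+1}$. This set has no bidirected
edge to $\bB$ and no parent in $\bB\cap\bH$, so neither final test fails.
\end{proof}

\begin{proposition}[Cost]\label{prop:cost}
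Let $|G|$ be the number of vertices and edges of $G$. Condition (iii) of Theorem~\ref{thm:main} is
decided in time $O(|\bS|!\,n\,|G|)$. If the smallest set that satisfies it has $k$ elements, such a set
is found in time $O(n^{k+1}|G|)$.
\end{proposition}

\begin{proof}
A call of \Proc{Clear} takes time $O(|G|)$. Each c-component that it explores is removed unless the call
fails, and the inner loop needs only a count, for each vertex, of its children in $\bT\cup\bK$. There
are at most $n$ blocks and at most $3\,|\bS|!$ sequences. For the second claim, try the sets in order of
size and use $\binom njj!\le n^j$.
\end{proof}

\section{Soundness and completeness}
\label{sec:sc}

We now assemble the proof of the main theorem and state what follows from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:sound} shows that (iii) implies (i), with a formula of the stated kind.
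Proposition~\ref{prop:complete} shows that (ii) implies (iii), even when (ii) is assumed only for
faithful models.

To see that (i) implies (ii), evaluate an $\bS$-formula with every symbol of a variable of $\bN$ at its
reference value. A marginal probability is then a sum of entries of one slice. No such symbol is ever
bound, so by induction on Definition~\ref{def:formula} the value of every subformula is determined by
the slices and the values of its free symbols. Giving all the free symbols of an identifying formula
their reference values shows that $P(\by^0\mid\hat\bx^0)$ is determined by the slices.
\end{proof}

The procedure of Section~\ref{sec:algo}, followed by the construction of Section~\ref{sec:formula},
therefore returns a formula with the fewest summed variables among all identification formulas. The
search is polynomial when this number is bounded. The next theorem, proved in Appendix~\ref{app:hard},
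shows that it is unlikely to be polynomial in general.

\begin{theorem}[Hardness]\label{thm:hard}
The following hold even for identifiable queries with one treatment and one outcome.
\begin{enumerate}[label=(\roman*),nosep]
  \item Deciding whether a given set is sufficient is NP-complete.
  \item For every $\varepsilon>0$, the least size of a sufficient set is NP-hard to approximate within a
    factor $n^{1-\varepsilon}$.
  \item Deciding whether some sufficient set has at most $k$ elements is W[2]-hard with parameter $k$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, part (i) is also a statement about identification: the problem solved by ID
becomes NP-complete when some of the variables are dichotomised.

The main theorem also answers the questions of \cite[Section~6]{lhi}. Let
$E=\prod_{h\in\bY}P(h\mid\bC_h)$ be a product of \emph{terms}, each conditioned on predecessors of its
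head $h$, and each \emph{minimal}, in that no condition can be dropped. An \emph{assembly} for
$s\in\bY$ \cite[Definition~2.3]{lhi} is a joint distribution, possibly conditional, whose chain-rule
factors in topological order include all the terms of $E$ that contain $s$, and whose other factors do
not depend on $s$. When an assembly exists, the joins and insertions of LHI remove the summation from
$\sum_sE$ \cite[Corollary~6.1]{lhi}.

\begin{corollary}\label{cor:lhi}
Suppose that $E$ identifies a query $P(\by\mid\hat\bx)$, and let $s\in\bY$. If $\sum_sE$ equals a
formula without summations in every model, then an assembly for $s$ exists.
\end{corollary}

The hypothesis on $E$ holds for the products of terms that ID writes for the factors $Q[\bT]$, and
eliminations preserve it. For a single elimination, joins and insertions are thus complete among all
valid identities, and in particular among the rewritings by conditional independences that the
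conjecture concerns. With two summations the situation changes, since a Verma constraint can remove one
that no conditional independence removes. Both facts are proved in Appendix~\ref{app:lhi}.

\section{Conclusion}
\label{sec:concl}

The variables over which an effect has to be summed are those that cannot be dichotomised without
losing identifiability, and the sets that suffice are described by clearings of the graph. Products,
ratios and summations attain every such set, so no other operation reduces the summed variables
further. A smallest set can be found in polynomial time when its size is bounded, but in general it is
hard even to approximate.

These results count distinct summed variables, not summation signs or their depth. They concern formulas
valid for all finite sets of values and all positive distributions. Formulas that rely on known
cardinalities, or that hold only for generic distributions, lie outside their scope.

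\appendix

\section{Hardness}
\label{app:hard}

This appendix proves Theorem~\ref{thm:hard}. By Theorem~\ref{thm:main}, one clearing for each block
certifies sufficiency, so the problem in (i) lies in NP.

\subsection{The graph of a Boolean formula}

Let $\varphi$ be an instance of 3-SAT whose $j$-th clause has the literals
$\ell_{j1},\ell_{j2},\ell_{j3}$, and let $t\ge1$. The graph $G_t$ has vertices $X$, $Y$ and $A$, a
vertex $C_\ell$ for each variable and each negated variable $\ell$, and \emph{classes} $\bZ$,
$\bE_\ell$ and $\bW_{ji}$ of $t$ vertices each. An edge at a class stands for an edge at each of its
members. With $\bar\ell$ the negation of $\ell$, the edges are
\begin{gather*}
  A\to\bZ\to X\to Y,\qquad A\leftrightarrow Y,\qquad
  C_\ell\to\bE_\ell\to X,\qquad\bE_\ell\leftrightarrow C_{\bar\ell},\\
  \bZ\leftrightarrow\bW_{j1}\leftrightarrow\bW_{j2}\leftrightarrow\bW_{j3}\leftrightarrow A,\qquad
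  \bW_{ji}\to C_{\ell_{ji}}.
\end{gather*}
The query is $P(y\mid\hat x)$. Its only block is $\{Y\}$, and $\An(\{Y\})=\bV$. It is identifiable,
since we can divide $X$ and marginalise the other vertices in reverse topological order. Let $\bS_0$
consist of $A$ and all the $C_\ell$.

\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable, $\bS_0$ is sufficient. If some sufficient set omits a member of every
class, $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, first divide $X$. For each true literal $\ell$, divide the c-component
$\bE_\ell\cup\{C_{\bar\ell}\}$, marginalise $C_\ell$, and divide the members of $\bE_{\bar\ell}$. Next
marginalise each class $\bW_{ji}$ whose literal is true; its only child has been marginalised. Every
bidirected path from $\bZ$ to $A$ is now cut, so we can divide the c-components that meet $\bZ$ and
then marginalise $A$. No bidirected edge remains at $Y$, and all the other vertices can be divided. This
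is an $\bS_0$-clearing.

Conversely, take an $\bS$-clearing, and members $z$, $e_\ell$ and $w_{ji}$ of the classes that lie
outside $\bS$. The vertex $X$ is divided, since it is a parent of $Y$. Its parents $z$ and $e_\ell$
cannot be marginalised, so they are divided as well. Call $\ell$ true if $C_\ell$ is marginalised.

Two opposite literals are not both true. If they were, with $C_\ell$ marginalised first, its child
$e_\ell$ would have been divided while $C_{\bar\ell}$ was present, and $C_{\bar\ell}$ would have been
divided with it.

Every clause has a true literal. The vertex $A$ lies in the c-component of $Y$ for as long as it is
present, so it is marginalised, and only after its child $z$ has been removed. Consider the first step
that removes one of $z,w_{j1},w_{j2},w_{j3}$. Before this step all four lie in the c-component of $Y$,
so the step marginalises some $w_{ji}$. Its child $C_{\ell_{ji}}$ has already been removed and is not
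divided, so $\ell_{ji}$ is true.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

(i) By Lemma~\ref{lem:sat}, $\bS_0$ is sufficient in $G_1$ if and only if $\varphi$ is satisfiable.

(ii) Let $n_1$ be the number of vertices of $G_1$, and take $t=n_1^c$ for a fixed integer
$c\ge2/\varepsilon$. Then $G_t$ has $n\le n_1^{c+1}$ vertices. The least size of a sufficient set is
less than $n_1$ if $\varphi$ is satisfiable, and at least $t$ otherwise. The ratio exceeds
$n_1^{c-1}\ge n^{1-\varepsilon}$.

(iii) We reduce from Hitting Set, which asks whether at most $k$ elements meet every member of a family
of nonempty sets, and is W[2]-hard \cite{downeyfellows2013}. Modify $G_t$, with $t=k+2$, as follows.
There is one vertex $C_a$ for each element $a$, with the edge $C_a\to X$, and there are no classes
$\bE_\ell$. Each set of the family has a bidirected path of classes from $\bZ$ to $A$, with one class
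for each of its elements $a$, pointing to $C_a$.

Given a hitting set, divide $X$ and marginalise its vertices $C_a$ and the classes that point to them.
Finishing as in Lemma~\ref{lem:sat} shows that $A$ and these $C_a$ form a sufficient set. Conversely, a
sufficient set with at most $k+1$ elements omits a member of every class. As in the lemma, $A$ is
marginalised, and so is a vertex $C_a$ for some element of each set of the family. These vertices have
divided children, $z$ and $X$ respectively, so they all lie in the sufficient set. A hitting set of size
at most $k$ thus exists exactly when a sufficient set of size at most $k+1$ does.\qed

\section{Comparison with LHI}
\label{app:lhi}

This appendix proves Corollary~\ref{cor:lhi} and then gives the example with a Verma constraint.

\subsection{Single eliminations}

We apply Theorem~\ref{thm:main} with $\bS=\emptyset$, so that $\bH=\bD\setminus\bY$. The first vertex
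marginalised by a clearing has a divided child, so an $\emptyset$-clearing consists of divisions only.
It exists exactly when the block is \emph{closed}, that is, when no $(\bB\cap\bH)$-link joins $\bB$ to
$\An(\bB)\setminus\bB$.

\begin{proof}[Proof of Corollary~\ref{cor:lhi}]
If $\bY=\{s\}$, then $E$ is itself an assembly. Otherwise, let $\bD'$ and $\bH'$ belong to the query
with outcomes $\bY\setminus\{s\}$, whose value is $\sum_sE$. Both queries have formulas without
summations, so the blocks of both are closed. Let $\bB$ be the $(\bH\cup\{s\})$-component of $\bD$ that
contains $s$, and let $\bA:=\An(\bB)$.

\emph{No $((\bB\cap\bH)\cup\{s\})$-link joins $\bB$ to $\bA\setminus\bB$.} If $s\in\bD'$, then
$\bD'=\bD$ and $\bH'=\bH\cup\{s\}$, so $\bB$ is a block of the second query and the claim says that it
is closed.

If $s\notin\bD'$, then $s$ has no child in $\bD$, and $\bB$ is a closed block of the first query. It
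remains to exclude a child of $s$ in $\bA$. Such a child would make $s$ a proper ancestor of some
$y\in\bB\cap\bY$. Since $\bH'=\bH\cap\bD'$, the block $\bB'$ of $y$ for the second query lies in
$\bB\setminus\{s\}$. Some $\bH$-link therefore joins $\bB'$ to a vertex $w\in\bB\setminus\bB'$, and
$w\notin\bD'$ because $\bB'$ is a block. Hence $w\in\An(\{s\})\subseteq\An(\bB')$. The link is not
directed out of $w$, as that would put $w$ in $\bD'$. So $\bB'$ is not closed, a contradiction.

\emph{The marginal of $P$ on $\bJ:=\bA\setminus(\bB\cap\bH)$ is an assembly.} Write
$F_{\le v}:=\sum_{(\bB\cap\bH)_{\le v}}Q[\bB_{\le v}]$. By (Q1)--(Q3), the claim above and the
definition of $\bB$,
\[
  P(\bJ_{\le v})=F_{\le v}\;Q[(\bA\setminus\bB)_{\le v}],\qquad
  P(\bY_{\le v}\mid\hat\bx)=F_{\le v}\sum_{(\bH\setminus\bB)_{\le v}}Q[(\bD\setminus\bB)_{\le v}],
\]
and in both products the second factor does not depend on $s$. The same holds with $<$ in place of
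$\le$. Summing $E$ over its last heads shows that the term of $h$ is
$P(\bY_{\le h}\mid\hat\bx)/P(\bY_{<h}\mid\hat\bx)$. For $h\in\bB$ this is $F_{\le h}/F_{<h}$, which is
also the chain-rule factor of $h$ in $P(\bJ)$. For $h\notin\bB$ the term does not depend on $s$, and by
minimality does not contain it. The remaining factors of $P(\bJ)$ have their heads in
$\bA\setminus\bB$, and by the first identity they do not depend on $s$.
\end{proof}

\subsection{Verma constraints}

\begin{example}[a summation that only a Verma constraint removes]\label{ex:verma}
Consider $P(y,z\mid\hat x)$ in the graph $G$ below.
\begin{center}
\begin{tikzpicture}[node distance=12mm]
\node[vtx] (Z) {$Z$};
\node[vtx,right=of Z] (A) {$A$};
\node[vtx,right=of A] (W) {$W$};
\node[vtx,right=of W] (X) {$X$};
\node[vtx,right=of X] (Y) {$Y$};
\draw[dir] (A)--(Z); \draw[dir] (A)--(W); \draw[dir] (W)--(X); \draw[dir] (X)--(Y);
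\draw[dir] (A) to[bend right=30] (X);
\draw[bid] (W) to[bend left=32] (Y);
\end{tikzpicture}
\end{center}
ID returns
\begin{equation}\label{eq:verma}
  P(y,z\mid\hat x)=\sum_aP(a)\,P(z\mid a)\sum_wP(w\mid a)\,P(y\mid a,w,x).
\end{equation}
The inner sum is $Q[\{Y\}]$, which does not depend on $a$. This is the Verma constraint, and it gives
\[
  P(y,z\mid\hat x)=P(z)\sum_wP(w\mid a)\,P(y\mid a,w,x)
\]
for any value $a$, a formula in which only $W$ is summed.

Let $G'$ be $G$ with the additional edge $A\to Y$. The two graphs have the same d-separations: no two of
$A,W,X,Y$ can be separated, and $Z$ is separated from $W$, $X$ or $Y$ exactly by the sets that contain
$A$. Formula \eqref{eq:verma} identifies the query in $G'$ too. In $G'$, a clearing of the block of $Y$
divides $X$ and marginalises $W$, so every sufficient set contains $W$. It also contains $A$, which would
otherwise lie in that block and have the divided child $X$. A rewriting of \eqref{eq:verma} justified by
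conditional independences alone is valid in $G'$. By Theorem~\ref{thm:main}, it must therefore still sum
over both $A$ and $W$.
\end{example}

\end{document}
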